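# Tight Duality Gaps for Strategic Planning with Start-Time Dependent Variable Costs and a Fixed Number of Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planning model of Luedtke and Nemhauser, the period in which a field or an arc is equipped fixes its unit cost for the rest of a horizon of $T$ periods. For a fixed number $m\ge2$ of markets, we determine the worst-case strength of the relaxation that convexifies each field together with its arcs. The number of fields, the capacities and the nonnegative costs are arbitrary. Let $M$ be the largest field capacity. If unmet demand costs $p$ per unit, a randomized polynomial-time algorithm finds a plan within $O(\sqrt{\log T})\cdot pMT$ of the relaxation, for any number of demand scenarios. The Shapley–Folkman argument gives $O(T)\cdot pMT$ for one scenario. If demands are constraints, we find a plan that costs no more than the relaxation and misses each demand by $O(M\log T)$. Both orders are attained with two markets, unit capacities and no fixed costs. With eight markets, it is NP-hard to improve the order of the first guarantee, even relative to the true optimum. All implied constants depend only on $m$.

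*Subject classifications:* integer programming: theory; facilities/equipment planning: capacity expansion; analysis of algorithms.

## 1. Introduction

We study a model, due to Luedtke and Nemhauser (2009), for developing a supply network while technology improves. Each field, and each arc from a field to a market, must be equipped before it is used. The period of that investment fixes its unit cost permanently, so serving early demand makes later demand more expensive to serve. The model comes from long-term planning in the oil and gas industry.

Luedtke and Nemhauser describe the convex hull for a single activity, combine these hulls, and observe small optimality gaps in computations. The full problem is NP-hard (Luedtke 2007). Their work leaves two questions about the network as a whole. How close to the optimum is a bound obtained by convexifying its parts? And how good a plan can be found efficiently?

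Let there be $T$ periods and $m$ markets, let $M$ be the largest field capacity, and suppose that unmet demand costs $p$ per unit. One field can save at most $pMT$ over the horizon, so this is a natural unit of error. The standard tool for such questions is the Shapley–Folkman theorem (Starr 1969, Aubin and Ekeland 1976), which Bertsekas et al. (1983) applied to multiple-period power scheduling. Here it leaves $O(mT)$ fields undecided, for a gap of $O(mT)$ units. Rounding those fields independently reduces this to $O(\sqrt T)$ units for fixed $m$. Udell and Boyd (2016) and Dubois-Taine and d'Aspremont (2024) refine the general bound and make it algorithmic. Vujanic et al. (2016) recover feasibility by tightening the constraints. Applied directly to this model, these guarantees still grow polynomially with $T$, and we know of no better one.

Another related area is discrepancy theory. The prefixes of a fixed number of permutations of $N$ objects can be balanced within $O(\log N)$ (Bohus 1990). Newman et al. (2012) showed that this is tight for three permutations, and Franks (2018) showed that the root-mean-square imbalance can be of order $\sqrt{\log N}$ for six. These results concern a fixed number of orders, whereas start-time dependent costs create many: which fields operate, and where they ship, depends on both the period and the market prices. Balancing all the resulting sets leads to the discrepancy of boxes, which grows as a power of the logarithm that increases with the dimension (Matoušek et al. 2020).

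Our main contribution is to show that the price dimensions cost only a constant factor. We use the relaxation that convexifies each field together with its arcs. For every fixed $m$, we prove the following.

1. A fractional design can be rounded in randomized polynomial time with a loss of $O(\sqrt{\log T})$ units. One rounded design has this guarantee for all demand sequences at once (Theorem 1).
2. If demands are constraints and the relaxation is feasible, we find a plan that costs no more than the relaxation and misses each demand by $O(M\log T)$ (Theorem 2).
3. Both orders are best possible for this relaxation when $m\ge2$ (Theorem 3).
4. When $m\ge8$, improving the order in item 1 is NP-hard. Under the exponential time hypothesis, no polynomial-time algorithm improves the order in item 2 by more than a factor $\sqrt{\log\log T}$. Both statements hold even when cost is compared with the true optimum (Theorem 4).

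The instances in items 3 and 4 have improving technology and no fixed costs, like the application behind the model.

We define the problem and the relaxation in §2. We give the rounding algorithms in §3 and the lower bounds in §4. Section 5 discusses extensions and limitations.

## 2. Problem Definition

Let $I$ be a set of $n$ fields and $J$ a set of $m$ markets. An *activity* $a$ is a field $i$ or an arc $ij$. It has a per-period capacity $M_a$, and we choose its start period $s_a\in\{1,\dots,T+1\}$. It carries no flow before $s_a$, and it incurs a fixed cost $f_{as_a}\ge0$ and a cost $c_{as_a}\ge0$ on every unit it carries. Period $T+1$ means "never" and costs nothing. The flow of a field is the sum of the flows on its arcs. All data are rational.

A *design* is a choice of start periods, and a *plan* is a design together with flows. Problem SP asks for a cheapest plan that delivers $D_t\in\mathbb R^m_+$ in every period $t$. In problem SP($p$), demand may go unmet at a penalty $p>0$ per unit. The *shortfall* of a plan is its largest unmet demand over all markets and periods. We write

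$$M=\max_{i\in I}M_i>0,\qquad H=\log_2(2T).$$

The letters $C$ and $C'$ denote positive constants that depend only on $m$ and may change between occurrences. An algorithm is *efficient* if it is randomized and has polynomial expected running time for fixed $m$.

### 2.1. The Field Relaxation

An *option* $e$ for field $i$ specifies $s_i$ and all the $s_{ij}$. Let $E_i$ be the set of these $(T+1)^{m+1}$ options, and let $E$ be the disjoint union of the $E_i$. Option $e$ has a total fixed cost $F_e$ and a unit cost vector $c_e$, with $c_{ej}=c_{is_i}+c_{ijs_{ij}}$. Its possible deliveries in period $t$ are

$$P_{et}=\Big\{x\in\mathbb R^m_+:\ \sum_jx_j\le M_i,\ \ x_j\le M_{ij}\ \forall j,\ \ x_j=0\text{ if }t<\max(s_i,s_{ij})\Big\}.$$

Starting from $P_{e0}=\{0\}$, this set changes at most $m$ times.

A *fractional design* is a vector $\lambda\in\mathbb R^E_+$ with $\sum_{e\in E_i}\lambda_e=1$ for all $i$. The designs are the integral ones. The operating cost in period $t$ is

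$$V_t(\lambda,D)=\min\Big\{\sum_ec_e\cdot w_e:\ w_e\in\lambda_eP_{et}\ \forall e,\ \ \sum_ew_e\ge D\Big\}.$$

Surplus deliveries can be cancelled without increasing cost. Let $V_t^p$ be the corresponding value when unmet demand is allowed at price $p$. The *field relaxation* is the linear program

$$\text{(FR)}\qquad z^*=\min_\lambda\ F\cdot\lambda+\sum_{t=1}^TV_t(\lambda,D_t).$$

We define $z_p^*$ in the same way from $V^p_t$. These are the Lagrangian bounds obtained by dualizing the demand constraints, and for fixed $m$ they can be computed in polynomial time.

The operating profit of an option at market prices $\pi$ is

$$g_{et}(\pi)=\max\{(\pi-c_e)\cdot x:\ x\in P_{et}\}.$$

Linear programming duality gives

$$V_t(\lambda,D)=\sup_{\pi\ge0}\Big\{\pi\cdot D-\sum_e\lambda_eg_{et}(\pi)\Big\}.\tag{1}$$

The same formula holds for $V_t^p$, with $\pi$ restricted to $[0,p]^m$.

### 2.2. Comparison with Single-Activity Hulls

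Suppose that the arcs have no fixed costs, have start-independent unit costs, and satisfy $M_{ij}\ge M_i$. Then FR has the same value as the hull relaxations of Luedtke and Nemhauser. Indeed, the output assigned to each start period of a field can be split in proportion to the arc flows. In this case our upper bounds apply directly to their formulations. In general, it is necessary both to convexify whole fields and to restrict the number of markets.

**Proposition 1.** (a) *For SP($p$) with $m=T=3$ and $p=M=1$, the relaxation that convexifies each activity separately can have a gap of at least $n/2$.*

(b) *If $m$ is part of the input, it is NP-hard to solve SP($p$) within an additive error of $pM$ times any fixed polynomial in $m$ and $T$.*

*Proof.* Take a graph on $J$ with $T$ edges and vertex cover number $\tau$. Create one period for each edge, with demand $n$ at both of its ends. Let $p$, all capacities and all arc fixed costs equal 1, and let the other costs be zero.

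No demand can be exceeded, so the fields act independently. Each pays for a set of vertices and saves 1 for every edge that the set covers. The optimum is therefore $n(T+\tau)$. An error below $n$ reveals $\tau$, which proves (b).

For a triangle, the optimum is $5n$. Start every field in period 1, start every arc in period 1 with weight $1/2$, and send $1/2$ from each field to each end of the current edge. This point lies in all the single-activity hulls and costs $9n/2$. □

## 3. Rounding the Relaxation

By (1), a rounded design has nearly the right operating cost if it has nearly the right total profit at every price vector. We first give a general rounding procedure and then use it to preserve profits.

### 3.1. A Rounding Procedure

A *list* is a finite sequence of entries $(e,\alpha)$, with $e\in E$ and $|\alpha|\le1$, together with a positive integer *block length* $b$. An option may occur in several entries. The *value* of a prefix at $\lambda$ is the sum of $\alpha\lambda_e$ over its entries. In a family of lists, the *load* of $e$ is the sum of $1/b$ over all entries in which $e$ occurs. Let $\kappa\ge3$ be the least integer with $2^\kappa\ge|E|$.

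**Lemma 1.** *Suppose we are given a fractional design $\lambda$, a finite sequence $\varphi_1,\varphi_2,\ldots\in\mathbb Q^E$, and a family of rational lists in which every load is at most $1/8$. We can efficiently sample a martingale $\lambda=\lambda^\kappa,\lambda^{\kappa-1},\dots,\lambda^2$ of fractional designs such that:*

(a) *$\lambda^s$ has at most $2^s$ fractional coordinates;*

(b) *$\varphi_r\cdot\lambda^{s-1}=\varphi_r\cdot\lambda^s$ whenever $r\le2^{s-3}$;*

(c) *in each step, the value of every prefix changes by at most the block length of its list.*

This is the method of Beck and Fiala (1981) in the block form used for permutations (Bohus 1990; see Bansal and Nikolov 2026, §2.3), with a random choice of vertex in each step. The proof is in the appendix.

### 3.2. Preserving Profits at All Prices

The next lemma is the main technical result. We expand the unit costs in binary. The $k$th digit affects profit with weight $2^{-k}$, while balancing that digit costs only a polynomial in $k$, so the errors are summable. This combines a chaining argument with the dyadic boxes of Beck (1981). The lemma treats several price scales together because §3.4 needs them.

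**Lemma 2.** *For $q=0,\dots,Q$, let $\mathcal R_q$ be a set of $2^q$ positive rationals in which consecutive elements differ by a factor of at least 2. Given a fractional design $\lambda$, we can efficiently sample a design $\hat\lambda$ with $F\cdot\hat\lambda\le F\cdot\lambda$, together with numbers $Z_{tqR}$ for all $t$, $q$ and $R\in\mathcal R_q$, such that*

$$\Big|\sum_e(\hat\lambda_e-\lambda_e)g_{et}(\pi)\Big|\le MRZ_{tqR}\qquad\forall\,\pi\in[0,R]^m,\tag{2}$$

$$Z_{tqR}\le C_0(q+1)^5H,\tag{3}$$

$$\Pr\big[Z_{tqR}>C_0(q+1)^5\sqrt H\,(1+u)\big]\le\exp(-u^2)\qquad\forall\,u\ge0.\tag{4}$$

*Here $C_0$ depends only on $m$, and (2) and (3) hold for every outcome.*

*Proof.* Scale flows so that $M=1$.

*Step 1: Test vectors.* Let $\Gamma$ be the matrix with $d=m(m+1)/2$ rows that maps $v\in\mathbb R^m$ to the numbers $v_j$ and $v_j-v_{j'}$ for $j<j'$. Let $\sigma(v)\in\{-1,0,1\}^d$ be the sign pattern of $\Gamma v$. For a delivery set $P$, let $G_P(v)=\max_{x\in P}v\cdot x$.

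The greedy rule attains this maximum: fill the markets with $v_j>0$ in decreasing order of $v_j$, breaking ties by index. Its output depends only on $P$ and $\sigma=\sigma(v)$, and we denote it by $x(P,\sigma)$.

For $0\le k\le\kappa$, define coordinatewise

$$\bar c(e,R)=\min(c_e/R,1),\qquad z^k(e,R)=\lfloor2^k\bar c(e,R)\rfloor .$$

A *test vector* $\varphi\in\mathbb R^E$ is specified by a tuple $(t,q,R,k)$ with $R\in\mathcal R_q$, a vector $\beta\in\{0,1\}^m$, a realizable sign pattern $\sigma$, a market $j$, and a product $B$ of $d$ integer intervals in $[-2^k,2^k]$. Its coordinates are

$$\varphi_e=\begin{cases}x_j(P_{et},\sigma)&\text{if }z^k(e,R)\equiv\beta\pmod2\text{ and }\Gamma z^k(e,R)\in B,\\0&\text{otherwise.}\end{cases}$$

There are at most $2^{C(k+1)}$ test vectors for each $(t,q,R,k)$, and polynomially many in total.

*Step 2: Expanding the profit.* Fix $t$, $q$, $R$ and $\pi\in[0,R]^m$, and put $\rho=\pi/R$. For an option $e$, abbreviate $P=P_{et}$, $\bar c=\bar c(e,R)$ and $z^k=z^k(e,R)$. A market with $c_{ej}\ge R$ yields no profit, so $g_{et}(\pi)/R=G_P(\rho-\bar c)$.

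Let $\beta^k=z^k\bmod2$, and define

$$v_k(\tau)=\rho-2^{-k}(z^k-\tau\beta^k),\qquad0\le\tau\le1.$$

Then $v_0(1)=\rho$, and $v_k(1)=v_{k-1}(0)$ for $k\ge1$. Also, $\|v_\kappa(0)-(\rho-\bar c)\|_\infty\le2^{-\kappa}$. The convex function $G_P$ is 1-Lipschitz in the maximum norm and has subgradient $x(P,\sigma(v))$ at $v$. Integrating along the segments gives

$$\frac{g_{et}(\pi)}R=G_P(\rho)-\sum_{k=0}^\kappa2^{-k}\int_0^1\beta^k\cdot x\big(P,\sigma(v_k(\tau))\big)\,d\tau+\xi_e,\qquad|\xi_e|\le2^{-\kappa}.\tag{5}$$

Now regard each term of (5) as a vector indexed by $e$. Fix $k$ and $\tau$. Among the options with $\beta^k=\beta$, the condition $\sigma(v_k(\tau))=\sigma$ says that each coordinate of $\Gamma z^k$ lies in an interval that does not depend on $e$. Splitting over $\beta$, $\sigma$ and $j$ therefore writes the integrand as a sum of at most $2^m3^dm$ test vectors with parameters $(t,q,R,k)$.

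Likewise, $G_P(\rho)=\sum_j\rho_jx_j(P,\sigma(\rho))$ is a combination of $2^mm$ test vectors with $k=0$ and $B=[-1,1]^d$, with coefficients in $[0,1]$.

*Step 3: The lists.* A *dyadic interval* of integers has the form $[a2^l,(a+1)2^l)$. For a given $k$ we use $0\le l\le k+1$, and a *dyadic box* is a product of $d$ such intervals. A point lies in $(k+2)^d$ dyadic boxes, and each box $B$ of Step 1 is a disjoint union of at most $(2k+4)^d$ of them. Number $\mathcal R_q$ increasingly from 0 to define its dyadic intervals. Each $R\in\mathcal R_q$ lies in $q+1$ of these.

Fix $e$, $q$ and $k$. Each coordinate of $z^k(e,R)$ is nonincreasing in $R$. It lies strictly between 0 and $2^k$ only if $c_{ej}<R\le2^kc_{ej}$, which holds for at most $k$ elements of $\mathcal R_q$. Hence $z^k(e,R)$ changes at most $m(k+1)$ times along $\mathcal R_q$. We can thus choose a partition $\mathcal U(e,q,k)$ of $\mathcal R_q$ into at most $C(q+1)(k+1)$ dyadic intervals on which $z^k(e,\cdot)$ is constant.

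Create a list for each $(q,k,\beta,\sigma,j,B',U)$, where $B'$ is a dyadic box and $U$ is a dyadic interval of $\mathcal R_q$. Option $e$ takes part in this list if $U\in\mathcal U(e,q,k)$ and the value $z$ of $z^k(e,\cdot)$ on $U$ satisfies $z\equiv\beta\pmod 2$ and $\Gamma z\in B'$. It then contributes the entry

$$\big(e,\ x_j(P_{et},\sigma)-x_j(P_{e,t-1},\sigma)\big)$$

for each of the at most $m$ periods $t$ in which $P_{et}$ changes. Sort each list by period, and discard the empty lists.

An option has at most $C(q+1)(k+1)^{d+1}$ entries in the lists with given $q$ and $k$. Give those lists the block length

$$b=C'(q+1)^3(k+1)^{d+3}.$$

The series $\sum_{q,k\ge0}(q+1)^{-2}(k+1)^{-2}$ converges, so all loads are at most $1/8$ for a large enough integer $C'$.

For each option, exactly one member of $\mathcal U(e,q,k)$ contains $R$. Thus, for a test vector $\varphi$, the linear function $\lambda'\mapsto\varphi\cdot\lambda'$ is a sum of prefix values. There is one prefix, ending with period $t$, for each dyadic $U\ni R$ and each dyadic box in the partition of $B$. This makes at most $(q+1)(2k+4)^d$ prefixes.

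*Step 4: Rounding.* Apply Lemma 1 to these lists. Take $\varphi_1=F$, followed by all test vectors in nondecreasing order of $q+k$. A test vector with parameters $q$ and $k$ then has position at most $T2^{C(q+k+1)}$.

By Lemma 1(b), the martingale $\varphi\cdot\lambda^s$ can move only in a predetermined set of at most $CH(q+1)(k+1)$ steps. By Lemma 1(c) and Step 3, each move has size at most $C(q+1)^4(k+1)^{2d+3}$.

Fix $(t,q,R)$. Let $Y_k$ be the maximum of $|\varphi\cdot(\lambda^2-\lambda)|$ over the test vectors with parameters $(t,q,R,k)$. We always have

$$Y_k\le CH(q+1)^5(k+1)^{2d+4}.\tag{6}$$

Azuma's inequality says that a martingale with $N$ moves of size at most $a$ deviates by more than $a\sqrt{2Ny}$ with probability at most $2\exp(-y)$. Take $y=u^2+C'(k+1)$, with $C'$ large enough for a union bound over all $k$ and their $2^{C(k+1)}$ test vectors. With probability at least $1-\exp(-u^2)$,

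$$Y_k\le C\sqrt H\,(1+u)(q+1)^5(k+1)^{2d+4}\qquad\forall\,k.\tag{7}$$

Finally, obtain $\hat\lambda$ by giving each field an option of least fixed cost in the support of $\lambda^2$. Then $F\cdot\hat\lambda\le F\cdot\lambda^2=F\cdot\lambda$. At most four coordinates change, and $0\le g_{et}(\pi)\le R$. The remainders in (5) satisfy $|\xi\cdot(\lambda^2-\lambda)|\le2^{-\kappa}|E|\le1$. Step 2 therefore gives (2) with the computable number

$$Z_{tqR}=5+2^{m+1}3^dm\sum_{k=0}^\kappa2^{-k}Y_k.$$

Because $\sum_k2^{-k}(k+1)^{2d+4}$ converges, (6) and (7) give (3) and (4). □

### 3.3. Penalized Demand

**Theorem 1.** *Fix $m$. Given a fractional design $\lambda$, a penalty $p$ and weights $\omega_t\ge0$, we can efficiently find a design $\hat\lambda$ with $F\cdot\hat\lambda\le F\cdot\lambda$ and*

$$\sum_{t=1}^T\omega_t\sup_{D\in\mathbb R^m_+}\big|V_t^p(\hat\lambda,D)-V_t^p(\lambda,D)\big|\le CpM\sqrt H\sum_{t=1}^T\omega_t.$$

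*In particular, we can efficiently find a plan for SP($p$) of cost at most $z_p^*+CpMT\sqrt H$.*

*Proof.* Use Lemma 2 with $Q=0$ and $\mathcal R_0=\{p\}$. By (1) and (2), the supremum in period $t$ is at most $pMZ_{t0p}$. Integrating (4) gives $\mathbb EZ_{t0p}\le2C_0\sqrt H$. By Markov's inequality,

$$\sum_t\omega_tZ_{t0p}\le4C_0\lceil\sqrt H\rceil\sum_t\omega_t$$

with probability at least $1/2$. Repeat until this holds. For the last statement, take an optimal $\lambda$ and $\omega_t=1$, and compute optimal flows for $\hat\lambda$. □

The weights allow operating costs and penalties to be discounted. The rounding never uses the demands. Hence the same error bound holds for the two-stage stochastic model, in which the design is chosen before demands are known. One solves FR with a copy of the flows for each listed scenario and rounds the design. The error does not depend on the number of scenarios.

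### 3.4. Demand Constraints

In SP the prices have no given upper bound, and they may differ greatly between periods. We use concavity to confine each period to one price scale. If the rounding is inaccurate at that scale, we fall back on a larger scale at which Lemma 2 is stronger.

**Theorem 2.** *Fix $m$. If FR is feasible, we can efficiently find a plan with cost at most $z^*$ and shortfall at most $CMH$.*

*Proof.* Let $\lambda$ be optimal for FR. Put $K=\lceil C_1H\rceil$, where $C_1\ge C_0$ is chosen below. For a design $\hat\lambda$ from Lemma 2, define concave functions on $\mathbb R^m_+$ by

$$\psi_t(\pi)=\pi\cdot D_t-24KM\|\pi\|_1-\sum_e\lambda_eg_{et}(\pi),$$

$$\hat\psi_t(\pi)=\pi\cdot D_t-28KM\|\pi\|_1-\sum_e\hat\lambda_eg_{et}(\pi).$$

Because FR is feasible, $\psi_t$ has a maximizer $\pi_t$, which we compute before rounding. Let $v_t=\psi_t(\pi_t)$ and $\Lambda=\sum_t\|\pi_t\|_1$. By (1),

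$$\sum_tv_t+24KM\Lambda\le\sum_tV_t(\lambda,D_t).\tag{8}$$

Also by (1), $\hat v_t=\sup\hat\psi_t$ is the operating cost of $\hat\lambda$ when every demand is lowered by $28KM$. It therefore suffices to obtain

$$\sum_t\hat v_t\le\sum_tv_t+24KM\Lambda.\tag{9}$$

*One scale for each period.* Suppose that $R\ge2\|\pi_t\|_1$ and $Z_{tqR}\le K$. On $[0,R]^m$, inequality (2) gives

$$\big|\hat\psi_t(\pi)-\psi_t(\pi)+4KM\|\pi\|_1\big|\le KMR.$$

Consequently,

$$\hat\psi_t(\pi)\le v_t-3KMR\le\hat\psi_t(\pi_t)\qquad\text{whenever }\|\pi\|_\infty=R.\tag{10}$$

The segment from $\pi_t$ to any nonnegative point outside the box has an interior point with $\|\pi\|_\infty=R$. By concavity, no point outside the box is better than $\pi_t$. The supremum of $\hat\psi_t$ is thus attained in the box, and

$$\hat v_t\le v_t+KMR.\tag{11}$$

*The case $\Lambda=0$.* Here $\pi_t=0$ and $v_t=0$ for all $t$. Take $Q=0$ and $\mathcal R_0=\{R\}$, with $R$ no larger than any positive $c_{ej}$. By (3), $Z_{t0R}\le K$. On $[0,R]^m$ only deliveries of zero cost can earn a profit, so $\hat\psi_t$ is positively homogeneous there. By (10), it is nonpositive on the box. Thus $\hat v_t=0$, and (9) holds.

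*The case $\Lambda>0$.* Put $r_t=2\max(\|\pi_t\|_1,\Lambda/T)$. Then $2\Lambda/T\le r_t\le2\Lambda$ and $\sum_tr_t\le4\Lambda$. Let $L=2^Q$ be the least power of two with $L\ge H$, and take

$$\mathcal R_q=\big\{(\Lambda/T)\,2^{aL/2^q}:\ a=1,\dots,2^q\big\},\qquad q=0,\dots,Q.$$

The largest element of each set is at least $2\Lambda$. Let $R_{tq}$ be the least element of $\mathcal R_q$ that is at least $r_t$. Then $R_{tq}\le2^{L/2^q}r_t$.

Call $q$ *good* for $t$ if $Z_{tqR_{tq}}\le K$. By (3), $q=0$ is always good. For $q\ge1$, let $u^2=2L/2^q+q$. Since $(q+1)^{11}\le C2^q$ and $2^q\le L\le2H$, we have

$$(1+u)^2\le2(1+q)+8H/2^q\le CH/(q+1)^{10}.$$

For large enough $C_1$, the threshold in (4) is therefore at most $K$. So $q$ fails to be good with probability at most $\exp(-2L/2^q-q)$.

Let $R_t=R_{tq}$ for the largest good $q$. Either this index is $Q$ or the next one is not good. Hence

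$$\mathbb ER_t\le2r_t+\sum_{q=1}^Q2^{2L/2^q}\,r_t\exp(-2L/2^q-q)\le3r_t.$$

With probability at least $1/2$, we have $\sum_tR_t\le24\Lambda$. Repeat until this occurs. Summing (11) with $R=R_t$ then proves (9). □

If FR remains feasible when every demand is raised by $CMH$, applying Theorem 2 to the raised demands gives a fully feasible plan. Its cost is at most the value of the raised relaxation.

The results also cover many markets when each field reaches only a few.

**Corollary 1.** *Fix $\Delta$, and let $m$ be arbitrary. Suppose that each field has arcs of positive capacity to at most $\Delta$ markets, and that $N$ distinct sets of markets occur in this way. The cost bound for SP($p$) in Theorem 1 and the conclusion of Theorem 2 then hold with $C$ replaced by $C_\Delta N$, where $C_\Delta$ depends only on $\Delta$. The expected running time is polynomial.*

*Proof.* After the arcs of zero capacity are deleted, FR has polynomial size. Solve it, and group the fields by their sets of markets. Each group, with its fractional deliveries as demands, is an instance with at most $\Delta$ markets. Its relaxation costs at most that group's share of the solution. Round each group and add the errors. □

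## 4. Lower Bounds

### 4.1. From Chains of Sets to Planning Instances

A *balanced system* on $I$ is a multiset $\mathcal A$ of $W$ subsets of $I$, with targets $\theta(A)\in[0,|A|]$, such that:

- $W$ is divisible by 4, and every element lies in exactly $W/2$ sets;
- $\mathcal A$ is partitioned into $m+1$ chains under inclusion, each with at most $W/2$ sets.

Put $\bar\theta=(2/W)\sum_A\theta(A)$. For $S\subseteq I$, let $\varepsilon_A=|S\cap A|-\theta(A)$ and $\varepsilon_A^-=\max(-\varepsilon_A,0)$. Then

$$\sum_{A\in\mathcal A}\varepsilon_A=\frac W2\big(|S|-\bar\theta\big).\tag{12}$$

We build an instance with fields $I$, $m$ markets, unit capacities and no fixed costs. Every activity has a *drop period*. Its unit cost is zero if it starts in that period or later. For an earlier start, a field has unit cost 1 and an arc has unit cost $z_0+2$, where $z_0$ is defined below. The horizon has two stages, and unspecified demands are zero.

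*Stage 1.* For $j=1,\dots,m$ in turn, create one period for each set $A$ of chain $j$, in increasing order. Its demand is $\theta(A)$ at market $j$. Arc $ij$ drops in the first of these periods whose set contains $i$. If there is none, it drops in the period after them.

*Stage 2.* Create $3W/4$ periods. They correspond to the sets of the last chain in decreasing order, followed by copies of the empty set with target zero. The period of $A$ has demand $n-|A|+\theta(A)$ at market 1. Field $i$ drops in the first of these periods whose set omits $i$.

Thus $W\le T\le2W$. No demand exceeds $n$, so SP is feasible. Define

$$z_0=\sum_{A\text{ in stage 1}}\theta(A)+\frac{3W}4\,\bar\theta .$$

**Lemma 3.** (a) *If $y\in[0,1]^I$ satisfies $\sum_{i\in A}y_i=\theta(A)$ for all $A$, then $z^*\le z_0$. If $y$ is also integral, SP has a feasible plan of cost $z_0$.*

*For any plan, let $S$ be the set of fields started before their drop periods.*

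(b) *The cost of the plan in SP(3) is at least $z_0+\frac12\sum_A|\varepsilon_A|$.*

(c) *If its cost without penalties is at most $z_0$ and its shortfall is at most $K$, then $\varepsilon_A\ge-K-1$ for all $A$, and $|S|-\bar\theta\le24K$.*

*Proof.* (a) Start every arc in its drop period. Start field $i$ in period 1 with weight $y_i$, and in its drop period with weight $1-y_i$. In stage 1, the early options of the fields in $A$ meet the demand at cost $\theta(A)$. In stage 2, use all early options and the late options of the fields outside $A$. They deliver $n-|A|+\theta(A)$ at cost $\sum_iy_i$, which equals $\bar\theta$ because the system is balanced.

(b) In stage 1, a unit delivered from $S\cap A$ costs at least 1. Every other unit, delivered or unmet, costs at least 3. The period therefore costs at least $\theta(A)+2\varepsilon_A^-$.

In stage 2, at most $n-|A|-|S\setminus A|$ units are free. The total supply is at most this number plus $|S|$, which equals the demand plus $\varepsilon_A$. The period therefore costs at least

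$$\theta(A)+|S\setminus A|+2\varepsilon_A^-=|S|-\varepsilon_A+2\varepsilon_A^-.$$

Sum over all periods, and use (12) to replace $(3W/4)|S|$ by $(3W/4)\bar\theta+\frac32\sum_A\varepsilon_A$. Beyond $z_0$, a set contributes $\frac32\varepsilon_A+2\varepsilon_A^-$ in stage 1 and $\frac12\varepsilon_A+2\varepsilon_A^-$ in stage 2. Both are at least $\frac12|\varepsilon_A|$.

(c) Arcs started before their drop periods carry at most one unit in total. The supply in the period of $A$ is thus at most its demand plus $\varepsilon_A+1$, which gives the first claim. Penalties would add at most $3KT\le6KW$ to the cost. By (b), $\sum_A|\varepsilon_A|\le12KW$, and (12) gives the second claim. □

### 4.2. The Gap of the Relaxation

Newman et al. (2012) accumulate imbalance along a path in a ternary tree, and Franks (2018) analyzes a random path as a martingale. We use these two ideas with the three standard traversals of a binary tree. This variant lets us place a separate equation at each node.

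Take a complete binary tree with $2^h$ leaves, ordered from left to right. Give each internal node $v$ a possibly empty block $I_v$ and a target $\theta_v\in[0,|I_v|]$, so that the blocks partition $I$. For a leaf $\ell$, define three unions of blocks:

- $A_1(\ell)$ includes $I_v$ if $\ell$ comes after all leaves below the left child of $v$;
- $A_2(\ell)$ includes $I_v$ if $\ell$ comes before all leaves below $v$;
- $A_3(\ell)$ includes $I_v$ unless $\ell$ comes after all leaves below $v$.

The target of a union is the sum of the targets of its blocks. Each of the three families is a chain. The *tree system* contains every $A_1(\ell)$ twice and every $A_2(\ell)$ and $A_3(\ell)$ once.

Among the four sets of a leaf $\ell$, block $I_v$ is counted three times if the path to $\ell$ turns right at $v$, once if it turns left at $v$, and twice otherwise. So the system is balanced, with $\bar\theta=\sum_v\theta_v$. With $\delta_v=|S\cap I_v|-\theta_v$, we obtain

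$$2\varepsilon_{A_1(\ell)}+\varepsilon_{A_2(\ell)}+\varepsilon_{A_3(\ell)}=2(|S|-\bar\theta)+X(\ell),\qquad X(\ell)=\sum_{v\text{ above }\ell}\pm\delta_v,\tag{13}$$

where right turns have the plus sign.

A union of tree systems with the same $I$, $h$ and $\bar\theta$ is also balanced. Consider its planning instance and any one of its trees. For a uniformly random leaf, $X$ has mean zero. Hence, for every constant $y$,

$$\mathbb E|X|\le\mathbb E|X+y|+|y|\le2\,\mathbb E|X+y|.$$

By (13) and Lemma 3(b), every plan satisfies

$$\text{cost in SP(3)}\ \ge\ z_0+2^{h-2}\,\mathbb E|X|.\tag{14}$$

Under the hypotheses of Lemma 3(c), identity (13) gives

$$X(\ell)\ge-52K-4\qquad\forall\,\ell.\tag{15}$$

We also need a standard moment estimate. Let $X$ be the signed sum along $h$ steps of a random downward path, and suppose that $|\delta_v|\le b$ at every node. Expanding one step at a time shows that $\mathbb EX^2$ is the expected sum of $\delta_v^2$ along the path, and that $\mathbb EX^4\le3b^4h^2$. Hölder's inequality yields

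$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{(\mathbb EX^2)^{3/2}}{\sqrt3\,b^2h}.\tag{16}$$

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for arbitrarily large $T$, some feasible instance with two markets, unit capacities, no fixed costs and unit costs nonincreasing in the start period has the following properties.*

(a) *For $p=3$, every plan costs at least $z_p^*+\gamma pMT\sqrt H$.*

(b) *Every plan whose cost without penalties is at most $z^*$ has shortfall at least $\gamma MH$.*

*Proof.* Use one tree system with singleton blocks and all $\theta_v=1/2$. Then $m=2$, $T=\Theta(2^h)$ and $H=\Theta(h)$. Taking all $y_i=1/2$ in Lemma 3(a) gives $z_3^*\le z^*\le z_0$.

For every $S$, each $\delta_v$ is $\pm1/2$. So (16) gives $\mathbb E|X|\ge\sqrt{h/12}$, and (14) proves (a). By choosing the turn at each node, we reach a leaf with $X(\ell)=-h/2$. Then (15) proves (b) for large $h$. □

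### 4.3. Limits for All Algorithms

Theorem 3 leaves room for a stronger relaxation or a different method to do better. We now show that this room is small. The exponential time hypothesis (Impagliazzo and Paturi 2001) implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that the following hold for feasible instances with eight markets, unit capacities, no fixed costs and unit costs nonincreasing in the start period.*

(a) *For $p=3$, it is NP-hard to solve SP($p$) within an additive error of $\gamma pMT\sqrt H$.*

(b) *Under the exponential time hypothesis, no deterministic polynomial-time algorithm always finds a plan with cost at most the optimum of SP and shortfall at most $\gamma MH/\sqrt{\log(2H)}$.*

*Proof.* We use a theorem of Petrank (1994). Consider three-dimensional matching instances with $N$ vertices in each part and every vertex in at most three triples. For some constant $\eta>0$, it is NP-hard to distinguish *yes* instances, which have a perfect matching, from *no* instances, in which every matching has at most $(1-\eta)N$ triples.

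We may assume that every vertex is in some triple. By adding isolated triples and halving $\eta$, we may also assume that $N=2^a$ with $a\ge1$.

Suppose that a set of triples covers all but $\mu$ vertices exactly once. It has at least $N-\mu$ triples, and deleting those that meet the exceptional vertices leaves a matching of size at least $N-4\mu$. In a no instance, therefore, $\mu\ge\eta N/4$.

*Construction.* Let $h=2ak$ for an integer $k\ge1$. For every tree node $u$ of depth less than $h-a$, take a fresh copy of the matching instance. Let $I$ consist of the triples of all copies.

We define three tree systems, indexed by $r=1,2,3$. Number the $N$ descendants of $u$ that lie $a$ levels below it. In system $r$, the block of the $i$th descendant consists of the triples of $u$'s copy that contain the $i$th vertex of part $r$. Its target is 1. Nodes of depth less than $a$ have empty blocks and target 0.

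In each system the blocks partition $I$, and $\bar\theta$ is the same in all three. Their union has nine chains, so it gives an instance with $m=8$ and $T=\Theta(2^h)$.

*Yes instances.* A perfect matching in every copy meets all targets. By Lemma 3(a), SP has a feasible plan of cost $z_0$.

*No instances.* Fix a plan and its set $S$. The node errors $\delta_v^r$ of the three systems lie in $\{-1,0,1,2\}$. Put

$$\delta_v=\delta_v^1+4\delta_v^2+16\delta_v^3,\qquad X=X_1+4X_2+16X_3,$$

where $X_r$ is the sum in (13) for system $r$. The integer $\delta_v$ has absolute value at most 42, and it vanishes only if all three errors do. It is therefore nonzero at a fraction at least $\eta/12$ of the $N$ nodes that hold any one copy.

Start at any node of depth at most $h-2a$ and take $2a$ random steps down. Each of the last $a$ levels from which a step is taken consists of whole copies. The signed sum along this walk thus has second moment at least $\eta a/12$. By (16), its expected absolute value is at least $\gamma_1\sqrt a$, for an absolute constant $\gamma_1>0$.

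For (a), take $k=1$. The instance has polynomial size, and $H=\Theta(a)$. Some $r$ satisfies $\mathbb E|X_r|\ge\gamma_1\sqrt a/21$. By (14), every plan costs at least $z_0+\Omega(T\sqrt H)$. An approximation with small enough $\gamma$ thus separates the two cases.

For (b), note that the signed sum over $2a$ steps has mean zero. Some walk therefore makes it at most $-\gamma_1\sqrt a/2$. Concatenating $k$ such walks gives a leaf $\ell$ and an index $r$ with $X_r(\ell)\le-\gamma_1k\sqrt a/42$. By (15), for large $k$ every plan of cost at most $z_0$ has shortfall $\Omega(k\sqrt a)$.

Now start from a 3-SAT formula with $\nu$ variables. Taking disjoint copies if needed, we obtain a matching instance with $\nu\le N\le\nu^{O(1)}$. Let $k=\lceil\sqrt\nu\,\rceil$. Then $H=\Theta(ak)$ and $\log(2H)=\Theta(a)$, so

$$k\sqrt a=\Theta\big(H/\sqrt{\log(2H)}\big).$$

For small enough $\gamma$, an algorithm as in (b) would decide the formula: on a yes instance it returns a plan whose cost and shortfall are impossible on a no instance. The planning instance has size $2^{O(\sqrt\nu\log\nu)}$, so this takes time $2^{o(\nu)}$. □

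Adding markets with no demand extends Theorems 3 and 4 to larger $m$. Theorem 4(a) also excludes efficient algorithms in the sense of §2, unless NP = ZPP.

## 5. Concluding Remarks

For each fixed $m\ge2$, the worst-case gap of the field relaxation of SP($p$) is $\Theta(pMT\sqrt{\log T})$. The worst-case shortfall needed to match its bound in SP is $\Theta(M\log T)$. For fixed $m\ge8$, the first expression is also the order of the best additive error that can be guaranteed efficiently, unless NP = ZPP. In this sense, convexifying the parts of the network is an optimal approach, provided that each part is a field together with its arcs.

The proofs in §3 do not use the way in which options are built from start periods. They apply unchanged to explicit menus of options with arbitrary fixed costs and time-invariant nonnegative unit costs, as long as the capacities of each option change a bounded number of times. The constants then also depend on that bound. This covers planned closures and staged capacity additions.

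The constants grow rapidly with $m$. The results are thus asymptotic, and they do not give useful numerical bounds for the instances tested by Luedtke and Nemhauser. We have made no computational study. We have also not proved matching lower bounds for one market, extended Theorem 4 to fewer than eight markets, or removed the factor $\sqrt{\log\log T}$ between Theorems 2 and 4(b).

## Appendix

*Proof of Lemma 1.* Property (a) holds for $s=\kappa$. Suppose that it holds for some $s\ge3$. In every list, ignore the entries of options that are integral in $\lambda^s$. Cut the remaining entries into consecutive blocks of length $b$, leaving a possibly incomplete last block. By the load condition, there are at most $2^{s-3}$ complete blocks in all.

Consider the polytope of fractional designs that agree with $\lambda^s$ in:

- every coordinate that is integral in $\lambda^s$;
- the value of every complete block;
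- the inner product with $\varphi_r$, for all $r\le2^{s-3}$.

Write $\lambda^s$ as a convex combination of vertices of this polytope, and draw $\lambda^{s-1}$ with those probabilities. This gives the martingale property and (b). The value of a prefix can change only through the entries of one partial block, each of which changes by at most 1. This gives (c).

Suppose that a vertex has $N$ fractional coordinates. Their constraint columns are linearly independent. They belong to at most $N/2$ fields, since no field has exactly one fractional coordinate. Besides the equations of those fields, they occur in at most $2^{s-2}$ equations. Hence $N\le N/2+2^{s-2}$, which is (a) for $s-1$.

The convex decomposition can be computed in polynomial time (Grötschel et al. 1988). Each vertex solves a linear system whose matrix is built from the input and whose right-hand side is linear in $\lambda^s$. The encoding length of a common denominator therefore grows by only a polynomial amount in each step. □
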